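# The Width of Replicator Neural Networks for Near-Optimal Source Coding

Claude

*Autonomous unpublished manuscript*

**A replicator network with $n$ middle units of $N$ levels each is a coder with $M=N^n$ codes. It is known to approach optimal distortion if its other hidden layers may be arbitrarily wide. A first theorem shows that, for every compactly supported source in $\mathbb R^m$ and all $N,n\ge2$, an encoder with $O(M^{1/m})$ units and a decoder with $O(nN)$ units come within $\varepsilon M^{-2/m}$ of the optimum. The constants depend on the source and on $\varepsilon$. A second theorem shows that this encoder width is necessary when $\varepsilon$ is small, $m\ge2$, $n$ is fixed, and the source has an absolutely continuous part. The bounds match up to a constant for ramp or rectifier units, and up to the logarithm of the weight size for tanh units. A third theorem shows that $O(N)$ units code a smooth $n$-dimensional data manifold nearly optimally for large $N$.**

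In 1995 Hecht-Nielsen (1) showed that a perceptron with three hidden layers, the middle one quantized, can come arbitrarily close to the best coder with the same number of codes. His theorem does not bound the size of the network. The same arrangement of encoder, coordinatewise rounding, and decoder now underlies much of learned compression (2). Trained networks of this kind are nearly optimal for some model sources at moderate rates, but can fall short at high rates (3). Lei, Hassani, and Saeedi Bidokhti (4) found that their entropy-coded networks did no better than scalar quantization on independent samples, and they replaced rounding by a lattice quantizer. Companding theory (5) predicts such a loss for any fixed smooth encoder, and shallow networks are known to be inefficient at exact lattice decoding in high dimension (6). These results do not say how fast the network must grow with the number of codes to remove the loss. That question, for fixed-rate coding, is the subject of this report.

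A *source* is a probability distribution $\mu$ of compact support in $\mathbb R^m$. Write $[N]=\{0,\dots,N-1\}$. A *replicator network* first computes

$$F(x)=c_0+\sum_{j=1}^{L_2}c_j\tanh(w_j\cdot x+b_j),\qquad c_j\in\mathbb R^n,\quad L_2\ge1. \tag{1}$$

Its middle layer rounds each coordinate of $F(x)$ to the nearest element of $[N]$, with ties rounded down, and so produces a code $\alpha(x)\in[N]^n$. This is the infinite-gain stairstep of (1); see (7). The output is $\beta(\alpha(x))$, where $\beta:\mathbb R^n\to\mathbb R^m$ has the form of Eq. 1 with $L_4$ units. Put

$$M=N^n,\qquad T=M^{1/m},\qquad V=\sum_{j\ge1}|c_j|_1,\qquad D=\int|x-\beta(\alpha(x))|^2\,d\mu(x).$$

Let $D^*(M)$ be the least distortion of any coder with $M$ codes, and let $p$ be the density of the absolutely continuous part of $\mu$. Zador's theorem (8) states that

$$\lim_{M\to\infty}M^{2/m}D^*(M)=Q_m\|p\|,\qquad \|p\|=\Big(\int p^{m/(m+2)}\Big)^{(m+2)/m}, \tag{2}$$

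where $Q_m>0$ depends only on $m$. Thus $M^{-2/m}$ is the scale on which excess distortion should be measured.

The aim in (1) was to define a large codebook without listing it. A network that merely interpolates a list of $M$ vectors does not achieve this. The following theorem keeps the hypotheses of Theorem 1 of (1) and bounds the network (9–11).

**Theorem 1.** *For every source in $\mathbb R^m$ and every $\varepsilon>0$ there is a constant $C$ with the following property. For all integers $N,n\ge2$, some replicator network with $M=N^n$ codes satisfies*

$$D\le D^*(M)+\varepsilon M^{-2/m},\qquad L_2\le CM^{1/m},\qquad L_4\le(n+C)N,\qquad V\le C(T+N).$$

*If $\|p\|>0$, the first inequality may be replaced by $D\le(1+\varepsilon)D^*(M)$.*

For $n=m$, a nearly optimal codebook of $N^m$ vectors is therefore both searched and generated with $O(N)$ weights. The construction repeats a bounded number of small codebooks periodically. Selecting the right entry takes a bounded number of plane waves, each costing $O(T)$ units. The codes are arranged so that a wrong selection still gives an error of only $O(1/T)$. The theorem also holds with ramp or rectifier (ReLU) units in place of tanh.

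The next theorem shows that the encoder cannot be much narrower, however powerful the decoder is (12–14).

**Theorem 2.** *Fix $m\ge2$ and $n$. There is $\varepsilon_0>0$ such that, for every source with $\|p\|>0$ and every $\varepsilon<\varepsilon_0$, there is $c>0$ with the following property. For every $N$, an encoder that attains $D\le(1+\varepsilon)D^*(M)$ with any decoder whatever satisfies*

$$L_2\log(2+V/T)\ge c\,M^{1/m}. \tag{3}$$

*With ramp or rectifier units, $L_2\ge cM^{1/m}$ regardless of the weights. If $n\le m$, one can take $1+\varepsilon_0=m/(12Q_m)$.*

Under these hypotheses, with $n\ge2$ and $\varepsilon>0$, the least encoder width thus has exact order $M^{1/m}$ for ramp and rectifier units. The same is true for tanh units when $n\ge m$ and $V$ is limited to a sufficiently large multiple of $T$. If $V$ is only required to be polynomial in $M$, the two bounds differ by at most a factor of order $\log M$. No restriction is placed on the $w_j$ or $b_j$.

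The ratio $m/(12Q_m)$ is the gain of optimal cells over cubes. It exceeds 1 for $m\ge2$ and tends to $\pi e/6$ (8). For $n\le m$, encoders for which the left side of Eq. 3 is $o(M^{1/m})$ asymptotically obtain none of this gain. By Theorem 1, encoders of width $O(M^{1/m})$ obtain as much of it as desired, with ordinary rounding.

For data on a manifold, the intrinsic dimension replaces $m$. Let $\mathbb D\subset\mathbb R^m$ be a smoothly embedded closed $n$-cube carrying a smooth positive probability density $\sigma$ with respect to $n$-dimensional volume. Following (1), call $\mathbb D$ a *data manifold*. The inverse of a diffeomorphism $\phi:[0,1]^n\to\mathbb D$ is a system of *entropy coordinates* if $\phi$ carries the uniform distribution to the density proportional to $\sigma^{n/(n+2)}$. Such systems always exist (15), and any one of them can be built into a small, nearly optimal network (16).

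**Theorem 3.** *Given an $n$-dimensional data manifold, entropy coordinates $\phi^{-1}$ for it, and $\varepsilon>0$, there is a constant $C$ with the following property. For all sufficiently large $N$, some replicator network with $n$ middle units satisfies*

$$D\le(1+\varepsilon)D^*(N^n),\qquad L_2,\ L_4,\ V\le CN,\qquad \sup_{x\in\mathbb D}\Big|\frac{\alpha(x)}{N-1}-\phi^{-1}(x)\Big|\le\varepsilon .$$

Theorem 2, applied to a flat cube of dimension $n\ge2$, shows that the order $N$ cannot in general be lowered while $V=O(N)$. The statement about coordinates is one of existence. Relabeling the cells of a coder does not change its distortion, so near-optimality alone cannot force these coordinates.

These are high-resolution results. The constants are not estimated and may be very large in high dimension, and nothing is claimed about whether training finds the networks. It also remains open here whether the logarithm in Eq. 3 can be removed for tanh units with unrestricted weights.

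## References and Notes

**1.** R. Hecht-Nielsen, *Science* **269**, 1860 (1995).

**2.** J. Ballé *et al.*, *IEEE J. Sel. Top. Signal Process.* **15**, 339 (2021); F. Mentzer, D. Minnen, E. Agustsson, M. Tschannen, arXiv:2309.15505.

**3.** A. B. Wagner and J. Ballé, arXiv:2011.05065; S. Bhadane, A. B. Wagner, J. Ballé, arXiv:2205.08518; A. Zafari, J. Zhang, S. Saeedi Bidokhti, S. Jalali, arXiv:2612.05961.

**4.** E. Lei, H. Hassani, S. Saeedi Bidokhti, arXiv:2403.07320 (ICLR 2025).

**5.** A. Gersho, *IEEE Trans. Inf. Theory* **25**, 373 (1979); J. A. Bucklew, *ibid.* **27**, 207 (1981); T. Linder, R. Zamir, K. Zeger, *ibid.* **45**, 548 (1999). The parallelepiped estimate in note 13 is the classical one from this theory.

**6.** V. Corlay, J. J. Boutros, P. Ciblat, L. Brunel, arXiv:2012.07032.

**7.** In the notation of (1), $F_k=NI_{3k}-\frac12$, and the middle layer outputs $\alpha/(N-1)$. The upper bounds on distortion also hold at large finite gain. Indeed, a small generic decrease of $c_0$ gives ties probability zero and changes $D$ arbitrarily little, and dominated convergence then applies as the gain increases. Theorem 2 concerns infinite gain, where the network has only $M$ codes.

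**8.** P. L. Zador, *IEEE Trans. Inf. Theory* **28**, 139 (1982); J. A. Bucklew and G. L. Wise, *ibid.*, p. 239; S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions* (Springer, 2000), Theorem 6.2. Hexagonal prisms show that $Q_m<m/12$ for $m\ge2$. Two consequences of Eq. 2 are used below.

(a) For an injective matrix $B$ with $d$ columns, as $k\to\infty$,

$$\min_{Y\subset[0,1]^d,\ |Y|\le k}\ \int_{[0,1]^d}\min_{y\in Y}|B(u-y)|^2\,du=(Q_d+o(1))\det(B^{\mathsf T}B)^{1/d}k^{-2/d}.$$

To see this, apply Eq. 2 to the parallelepiped $B[0,1]^d$ and project the codebook onto it. The estimate is uniform over compact sets of such $B$ and their scalar multiples, because nearby matrices define norms whose ratio is near 1.

(b) If a periodic set in $\mathbb R^m$ has $\lambda$ points per unit volume, the mean squared distance to it is at least $Q_m\lambda^{-2/m}$. This follows from Eq. 2 applied to large cubes.

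**9.** *Two approximation facts.* A *network* in this note is a function of the form of Eq. 1. Let $X\subset\mathbb R^m$ be compact.

(a) Let $\Theta:X\times(\mathbb R/\mathbb Z)^d\to\mathbb R^k$ be continuous and let $\eta>0$. There is $C$ such that, for every affine map $A:\mathbb R^m\to\mathbb R^d$, the function $\Theta(x,Ax)$ is within $\eta$ on $X$ of a network whose width and $V$ are at most $C(1+\|A\|)$. Here $\|A\|$ is the norm of the linear part.

(b) Let $f$ be smooth near $X$. There is $C$ such that, for every $W\ge1$, $f$ is within $C/W$ on $X$ of a network with width at most $CW$ and $V\le C$.

The proofs pass from plane waves to sigmoids, as in L. K. Jones, *Ann. Stat.* **20**, 608 (1992), and A. R. Barron, *IEEE Trans. Inf. Theory* **39**, 930 (1993). For a scalar wave $a\cos(\xi\cdot x+b)$, put $v=|a||\xi|\operatorname{diam}X$. Divide the range of $\xi\cdot x$ into $w+1$ equal parts, where $w\ge0$. Approximate the wave by the staircase of its midpoint values, and replace the $w$ steps by sufficiently steep sigmoids. The error is at most $2v/(w+1)$, and $V\le v$.

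For (a), use the Stone–Weierstrass theorem to approximate each component of $\Theta$ by a finite combination of functions $\cos(\xi\cdot x+2\pi l\cdot u+b)$ with $l\in\mathbb Z^d$. Then substitute $u=Ax$.

For (b), extend $f$ to a smooth periodic function. The terms of its Fourier series satisfy $\sum_l\sqrt{v_l}<\infty$. Give term $l$ exactly $\lfloor W\sqrt{v_l}\rfloor$ steps, so that its error is at most $2\sqrt{v_l}/W$, and sum over $l$.

Here and in the constructions below, the ramp can replace tanh. A ramp is a difference of two rectifiers.

**10.** *Layout of the codes.* Fix $m$ and $J$. Consider a sequence of pairs $N,n\ge2$ with $M\to\infty$, in which $N$ is either constant or tends to infinity. There are constants $A,K_0$ and distinct integers $h(j)\in[K_0]$, for $j\in[J]^m$, with the following property. For arbitrarily large $K$, and all late members of the sequence, there are integers $P_1,\dots,P_m$ and an injection

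$$[K]^2\times\prod_i[P_i]\to[N]^n,\qquad(\ell,q)\mapsto z=\gamma(\ell)+\sum_i a_i(q_i),$$

such that:

- (i) $P_i\le AP_{i'}$ for all $i,i'$, and $K^2\prod_iP_i/M\to1$.
- (ii) Apart from trailing zeros, $\gamma$ is the same for all members of the sequence. It maps grid neighbors to grid neighbors, and $\gamma(h(j),0)=\sum_i b_i(j_i)$ for some functions $b_i$.
- (iii) $\sum_q|a_i(q+1)-a_i(q)|_1=O(T+N)$.
- (iv) Any function of $\ell$ plus any linear function of $q$ can be computed from $z$ by one layer of $nN+O(N)$ step units.

The implied constants may depend on $K$, but $A$ does not.

*Constant $N$.* Choose $s$ with $N^s\ge J$, and put $K_0=N^{ms}$ and $K=N^r$ with $r\ge ms$. The reflected Gray code $G:[K]\to[N]^r$ lists the grid along a path of neighbors. It starts at 0 and first exhausts $[N]^{ms}\times\{0\}$. Let $\gamma(\ell)=(G(\ell_1),G(\ell_2),0,\dots)$, and let $G(h(j))$ consist of the base-$N$ digits of $j_1,\dots,j_m$ followed by zeros.

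Divide the other $n-2r$ coordinates into $m$ groups whose sizes differ by at most 1, and let group $i$ hold the digits of $q_i$. Then (i) and (ii) hold with $A=N$.

In any mixed-radix counter running through $[P]$, a digit of place value $\pi$ has total variation at most $2P/\pi$. The place values of the nontrivial digits at least double, so all digits together have variation at most $4P$. This gives (iii). Finally, $q$ is linear in $z$, and $\ell$ is determined by the linear form $\sum_{k\le2r}N^kz_k$, which takes $K^2$ values. This gives (iv).

*$N\to\infty$.* Put $K_0=J^m$, $h(j)=\sum_i j_iJ^{i-1}$, and $\gamma(\ell)=(\ell_1,\ell_2,0,\dots)$. Write $z_k=\ell_k+Kt_k$ for $k=1,2$ and $z_k=t_k$ otherwise. Here $t_k\in[N_k]$, with $N_1=N_2=\lfloor N/K\rfloor$ and $N_k=N$ for $k>2$.

Lay intervals of lengths $\log N_k$ end to end, and cut the total into $m$ equal pieces. Let $\log\rho_{ki}$ be the overlap of interval $k$ with piece $i$. At most $m-1$ intervals are cut. For each of these, round down all the $\rho_{ki}$ except a largest one, and replace that one by the integer part of $N_k$ divided by the product of the rounded others. For uncut intervals change nothing. Call the resulting integers $r_{ki}$.

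Each changed factor is multiplied by a number in $[\frac12,2^{m-1}]$, and $N_k(1-N_k^{-1/m})\le\prod_i r_{ki}\le N_k$. Hence $P_i=\prod_k r_{ki}$ satisfies (i) with $A=2^{m^2}$.

Expand $q_i$ in digits $d_{ki}\in[r_{ki}]$, with smaller $k$ more significant. Form $t_k$ from the digits $d_{ki}$, with smaller $i$ less significant. If $d_{ki}$ has place value greater than 1 in $t_k$, then an earlier piece overlaps interval $k$, so piece $i$ overlaps no earlier interval. Such a digit, if nontrivial, is the leading digit of $q_i$. It is monotone in $q_i$ and contributes at most $N$ to (iii). The other digits contribute at most $4KP_i$.

Each $q_i$ is a sum of functions of single coordinates $z_k$. A function of $\ell=(z_1,z_2)\bmod K$ is, by its discrete Fourier expansion, a sum of $K^2$ functions of linear forms taking at most $2KN$ values each. This gives (iv).

**11.** *Proof of Theorem 1.* For a single pair $(N,n)$, some $C$ works by Theorem 1 of (1), which gives a network within any prescribed amount of $D^*(M)$. (Label the cells of a nearly optimal coder by $[N]^n$, approximate the labeling in $\mu$-measure by $F$, and approximate the codebook by $\beta$.) If no $C$ worked for all pairs, the required constant would tend to infinity along a sequence of the kind considered in note 10. It therefore suffices to prove the bounds along a subsequence of any such sequence.

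After a similarity, we may assume that the support lies in $(0,1)^m$ and that no hyperplane $x_i=\text{rational}$ has positive mass.

*Allocating the codes.* We use the piecewise periodic codebooks familiar from proofs of Eq. 2. Divide $[0,1)^m$ into half-open cubes $\Omega_j$ of side $1/J$, indexed by $j\in[J]^m$. Let $p_J=J^m\mu(\Omega_j)$ on $\Omega_j$. By differentiation of measures, $p_J\to p$ almost everywhere. The functions $p_J^{m/(m+2)}$ are bounded in $L^{(m+2)/m}$ and hence uniformly integrable, so $\|p_J\|\to\|p\|$.

The infimum of $\sum_j\mu(\Omega_j)(J^m\theta_j)^{-2/m}$ over positive $\theta_j$ with sum 1 is $\|p_J\|$. We can thus fix $J$ and $\theta_j$ such that

$$Q_m\sum_j\mu(\Omega_j)(J^m\theta_j)^{-2/m}<Q_m\|p\|+\varepsilon/2 .$$

Apply note 10. In the grid $[K]^2$, give each $j$ a band of $\lfloor\theta_jK\rfloor$ rows, with larger $h(j)$ receiving lower bands. Path $j$ starts at $(h(j),0)$ and climbs to the bottom row of its band. It then runs right to column $K_0$ and snakes through the part of its band in columns $\ge K_0$.

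These paths are disjoint, since a horizontal run crosses only starting columns whose paths have already turned at lower rows. The number $\nu_j$ of vertices of path $j$ satisfies $\nu_j/K^2\to\theta_j$ as $K\to\infty$. Let $\Gamma_j:[0,\nu_j-1]\to\mathbb R^n$ interpolate linearly the images of these vertices under $\gamma$.

Put $\Lambda=\operatorname{diag}(JP_i)$. For fixed $K$, along a subsequence, $T\Lambda^{-1}$ tends to a diagonal matrix $B$ with determinant $K^2/J^m$ and entry ratios at most $A$. By the uniformity in note 8(a), we can fix $K$ so large that there are points $y_{j,l}\in[0,1]^m$ and measurable maps $\iota_j:[0,1)^m\to[\nu_j]$ with

$$\sum_j\mu(\Omega_j)\int_{[0,1)^m}|B(u-y_{j,\iota_j(u)})|^2\,du<Q_m\|p\|+\varepsilon/2. \tag{4}$$

*The decoder.* For $x\in\Omega_j$, write $x=j/J+\Lambda^{-1}(q+u)$ with $q\in\prod_i[P_i]$ and $u\in[0,1)^m$. When $\ell$ is vertex $l$ of path $j$, decode $(\ell,q)$ as

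$$j/J+\Lambda^{-1}(q+y_{j,l}).$$

By (iv), this takes $nN+O(N)$ step units. Steep tanh units reproduce it to any accuracy on the finite set $[N]^n$.

*The encoder.* Fix $\delta>0$. Let $\chi$ be continuous with values in $[0,1]$, equal to 0 on the faces of the $\Omega_j$ and to 1 at distance at least $\delta$ from them. By Lusin's theorem, choose continuous $\mathbb Z^m$-periodic functions $\psi_j$, with values in $[0,\nu_j-1]$, that equal $\iota_j$ outside a set of measure at most $\delta$ in the unit cube. For $x\in\Omega_j$ define

$$F^\circ(x)=\sum_i a_i(q_i)+\Gamma_j\big(\chi(x)\psi_j(\Lambda x)\big)=\sum_i\big(a_i(q_i)+b_i(j_i)\big)+\Theta(x,\Lambda x),$$

where $\Theta(x,u)=\Gamma_j(\chi(x)\psi_j(u))-\Gamma_j(0)$.

Term $i$ of the last sum is a step function of $x_i$ with $O(T)$ jumps, of total size $O(T+N)$ by (iii). The function $\Theta$ is continuous because it vanishes on the faces, and it does not depend on $(N,n)$. By note 9(a), $\Theta(x,\Lambda x)$ is within $1/4$ in each coordinate of a network whose width and $V$ are $O(T)$.

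Replace every step $1_{\{t\ge0\}}$ by $\frac12(1+\tanh(kt+\sqrt k))$, which converges to it at every $t$ as $k\to\infty$. We obtain encoders with $L_2=O(T)$ and $V=O(T+N)$ such that, at each $x$, $|F(x)-F^\circ(x)|_\infty<\frac12$ for all large $k$.

Each edge of $\Gamma_j$ changes just one coordinate, by 1. Hence any such $F(x)$ rounds to a code with the correct $q$ and with $\ell$ on path $j$. The reconstruction then lies in the same small box as $x$, so its error is $O(1/T)$. If moreover $\chi(x)=1$ and $\psi_j(u)=\iota_j(u)$, the error is exactly $|\Lambda^{-1}(u-y_{j,\iota_j(u)})|$. Let $E(x)$ be the resulting upper bound on the squared error.

*The distortion.* To handle an arbitrary $\mu$, we use the standard device of subtractive dither: encode $x+t$ and subtract $t$ from the output, with $t$ uniform on $\Lambda^{-1}[0,1)^m$. Suppose that $x$ is farther than $2\delta$ from the faces and $T$ is large. Then $x+t$ is in the same cube as $x$, $\chi(x+t)=1$, and its coordinate $u$ is uniform.

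It follows that $\limsup T^2\,\mathbb E_t\int E(x+t)\,d\mu$ is at most the left side of Eq. 4 plus

$$C'\big(\delta+\mu\{x\text{ within }2\delta\text{ of a face}\}\big),$$

where $C'$ does not depend on $\delta$. Choose $\delta$ so that this term is below $\varepsilon/4$. For each pair $(N,n)$, fix a $t$ that does at least as well as the average, and absorb it in the biases. Then take $k$ large. Fatou's lemma applies because the errors are bounded.

By Eq. 2, $T^2(D-D^*(M))<\varepsilon$ for all late members of the subsequence, as required. The last assertion of the theorem follows because $\inf_M M^{2/m}D^*(M)>0$ when $\|p\|>0$. ∎

**12.** *Narrow encoders are locally flat.* Fix $m,n,R$, and consider encoders with $L_2\log(2+V/T)/T\to0$. For $x\in[0,1]^m$ put $f(y)=F(x+y/T)$ and

$$r(x)=\sum_{i,k}\int_{[0,R]^m}|\nabla\arctan\partial_if_k(y)|\,dy .$$

Then $r\to0$ in Lebesgue measure.

To prove this, discard the units with $w_j=0$. Fix $i,k$, and put $v=T^{-1}\partial_iF_k$ and

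$$H(x)=T^{-1}\sum_j|c_j|_1|w_j|\operatorname{sech}^2\big((w_j\cdot x+b_j)/2\big).$$

Integrating each term along $w_j$ gives $\int_{[0,1]^m}H\le CV/T$. Fix $\delta\in(0,1)$ and let $\rho=\delta/L_2$. Let $X$ be the set of $x\in[0,1]^m$ that satisfy $H(x)\le(1+V/T)/\delta$ and have distance at least $2\rho$ from every hyperplane $w_j\cdot x+b_j=0$. Its complement in the cube has measure $O(\delta)$.

On the complex ball of radius $\rho$ about $x\in X$, the argument $s+it$ of unit $j$ satisfies $|s|\ge|w_j\cdot x+b_j|/2\ge|t|$. In this range,

$$|\cosh(s+it)|^2=\sinh^2s+\cos^2t\ge c\cosh^2s .$$

Thus $v$ is holomorphic on the ball and bounded there by $A=C(1+V/T)/\delta$.

Take an axis-parallel chord, with midpoint $x'$, of the real ball of radius $\rho/4$ about $x$. By Jensen's formula on the disk of radius $\rho/2$ about $x'$, the equation $v=\tau$ has at most

$$\log_2\frac{A+|\tau|}{|v(x')-\tau|}$$

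solutions on the chord. Integrating against $d\tau/(1+\tau^2)$ shows that $\arctan v$ has variation at most $C\log(2+A)$ on the chord.

The $\rho/8$-neighborhood $X'$ of $X$ is covered by $O(\rho^{-m})$ such balls. Therefore

$$\int_{X'}|\nabla\arctan v|\le C\rho^{-1}\log(2+A).$$

Eventually $R\sqrt m/T<\rho/8$, and then $\int_X r\le CR^mL_2\log(2+A)/(\delta T)\to0$. Since $\delta$ is arbitrary, the claim follows.

For ramp or rectifier units, $f$ is affine on $[0,R]^m$ for all $x$ outside a set of measure $O(L_2/T)$. In that case $L_2=o(T)$ suffices.

**13.** *Affine encoders waste codes.* Let $S=\sqrt R$. Take an affine map $a:\mathbb R^m\to\mathbb R^n$, a finite set $P\subset\mathbb Z^n$, and points $y_z\in\mathbb R^m$ for $z\in P$. Call $z\in P$ *available* at $y$ if $|a(y)-z|_\infty\le\frac12$. Let $d(y)$ be the minimum of $S$ and the distances $|y-y_z|$ over available $z$. For $\kappa>0$ define

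$$e_R(\kappa)=\inf_{a,P,(y_z)}R^{-m}\Big(\int_{[0,R]^m}d^2+\kappa|P|\Big),\qquad e(Q,\kappa)=\min_{\lambda>0}\big(Q\lambda^{-2/m}+\kappa\lambda\big).$$

For $m\ge2$ there is $Q'=Q'(m,n)>Q_m$ such that

$$\liminf_{R\to\infty}e_R(\kappa)\ge e(Q',\kappa)\quad\text{for all }\kappa>0. \tag{5}$$

If $n\le m$, one can take $Q'=m/12$.

The proof uses only $S\to\infty$ and $S/R\to0$, so a dilation reduces it to $\kappa=1$. Call the expression under the infimum the *cost*, and write $e=e(Q_m,1)$.

*Slow directions.* Suppose that, in some direction, every $a_k$ varies by at most 1 over a length $l\le S$. At most $3^n$ codes are available along a segment of that length and direction. Hence $d\ge l/(4\cdot3^n)$ on at least half of the segment. Such segments fill all but a fraction $O(S/R)$ of the cube, so

$$\text{cost}\ge(1-o(1))\,l^2/(32\cdot9^n). \tag{6}$$

*The case $n\le m$.* If $a$ is not injective, Eq. 6 with $l=S/m$ makes the cost tend to infinity. The same holds if the parallelepipeds $a^{-1}(z+[-\frac12,\frac12]^n)$ have an edge longer than $S/m$. Otherwise they have diameter at most $S$, and those inside the cube fill a fraction $1-o(1)$ of it.

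Let $\Pi$ be one of them, with code $z$. If $z\notin P$, it contributes $S^2|\Pi|$. If $z\in P$, then $d(y)\ge|y-y'|$ in the interior of $\Pi$, where $y'$ is the projection of $y_z$ onto $\Pi$. The variance of the uniform law on $\Pi$ is one-twelfth of the sum of the squared lengths of its $m$ generating edges. By the Hadamard and arithmetic–geometric mean inequalities, the contribution is at least

$$1+\tfrac m{12}|\Pi|^{1+2/m}\ge e(m/12,1)\,|\Pi| .$$

This proves Eq. 5 with $Q'=m/12$.

*A bound for slabs.* Fix $s_0\ge1$ with $s_0^2/(32\cdot9^n)>e+1$. There is $\gamma\in(0,1]$ such that, for every box $\Omega=[0,s]\times[0,U]^{m-1}$ with $s_0\le s\le2s_0$ and every finite nonempty set $Y$,

$$\int_\Omega\operatorname{dist}(y,Y)^2\,dy+|Y|\ge(e+\gamma)|\Omega|. \tag{7}$$

We may project $Y$ into $\Omega$ and assume that the left side is at most $(e+1)|\Omega|$. Extend $Y$ with period $U$ in the last $m-1$ coordinates, and let $\rho(v)=\operatorname{dist}((0,v),Y)$ on the resulting torus.

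The mean of $\rho^2$ is at most $2(e+1)+2s^2$. Hence $\rho\le r_0$ on at least half of the torus, for some $r_0=r_0(m,n)$. For $r\le r_0$ and $\eta\le1$, the set $\{|\rho-r|\le\eta\}$ is covered by at most $(e+1)sU^{m-1}$ hyperplane sections of spherical shells, each of measure $O(\sqrt\eta)$. Fix $\eta=\eta(m,n)$ so small that this set always occupies at most half of the torus. For independent uniform $v,v'$, we then have $|\rho(v)-\rho(v')|>\eta$ with probability at least $1/4$. By symmetry, $\rho(v)-\rho(v')>\eta$ with probability at least $1/8$.

Let $Y_t$ be the mirror image of $Y$ in the wall $y_1=0$, shifted along the wall by a uniform vector $t$. If $\rho(v)-\rho(v-t)>\eta$ and $0<\tau<\eta/4$, then $(\tau,v)$ is closer to $Y_t$ than to $Y$ by at least $\eta/2$. Its squared distance falls by at least $\eta^2/4$. On average over $t$, adding $Y_t$ therefore lowers the integral over $\Omega$ by at least $\eta^3U^{m-1}/128$.

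Repeat $Y\cup Y_t$ with period $2s$ in the first coordinate. By note 8(b), twice the left side of Eq. 7, less this saving, is at least $2e|\Omega|$. This proves Eq. 7.

*General $n$.* If all $|\nabla a_k|\le1/s_0$, Eq. 6 gives a cost above $e+1$ for large $R$. Otherwise the rounding thresholds of some $a_k$ cut space into slabs thinner than $s_0$. Merge them into slabs of equal thickness $s\in[s_0,2s_0]$. Up to null sets, each code is available in only one slab.

Cut the slabs into boxes of lateral side $U=\sqrt{SR}$, using a grid with a uniform random offset. To each box inside the cube, assign the points $y_z$ whose codes belong to its slab and that lie within $S$ of it. Add $O((U/S)^{m-1})$ further points that come within $S$ of every point of the box. The distance to the assigned set is then at most $d$ almost everywhere in the box.

Each code is assigned to at most $(1+2S/U)^{m-1}=1+o(1)$ boxes on average. The added points number $o(R^m)$, and the boxes fill a fraction $1-o(1)$ of the cube. Summing Eq. 7 gives a cost of at least $e+\gamma-o(1)$. Since $e(Q,1)$ is a constant multiple of $Q^{m/(m+2)}$, we have $e+\gamma=e(Q',1)$ for some $Q'>Q_m$. This proves Eq. 5.

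**14.** *Proof of Theorem 2.* Scale the support into $[0,1]^m$. We show that every sequence of encoders as in note 12, with arbitrary decoders, satisfies

$$\liminf T^2D\ge Q'\|p\|. \tag{8}$$

The theorem follows with $1+\varepsilon_0=Q'/Q_m$. Indeed, if no $c$ existed, there would be such a sequence with $D\le(1+\varepsilon)D^*(M)$. It would have $T\to\infty$ because $L_2\ge1$, and Eqs. 2 and 8 would contradict each other.

We charge a price $\kappa>0$ for codes, as in the Lagrangian approach of R. M. Gray, T. Linder, and J. Li, *IEEE Trans. Inf. Theory* **48**, 695 (2002). Pass to a subsequence attaining the lower limit, and fix $R$ and $S=\sqrt R$. Call a code $z$ *near* $x$ if $\beta(z)\in x+T^{-1}[-S,R+S]^m$. With $x_y=x+y/T$, put

$$E(x)=R^{-m}\Big(\int_{[0,R]^m}T^2|x_y-\beta(\alpha(x_y))|^2p(x_y)\,dy+\kappa\,\#\{z\text{ near }x\}\Big).$$

Fubini's theorem gives

$$\int_{\mathbb R^m}E\le T^2D+\kappa(1+2S/R)^m. \tag{9}$$

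At most $2nM/N$ codes have a coordinate equal to $0$ or $N-1$. The set of $x$ near any of them has measure $O(1/N)$, which tends to 0 because $n$ is fixed. After passing to a subsequence, almost every $x$ with $p(x)>0$ therefore has three properties: it is a Lebesgue point of $p$; eventually no such extreme code is near it; and $r(x)\to0$. We claim that at these points

$$\liminf E(x)\ge p(x)\,e_R(\kappa/p(x)). \tag{10}$$

Fix $x$ and a subsequence attaining this lower limit, which we may assume finite. The number of near codes is then bounded. Truncate the rescaled squared error at $S^2$. We may then replace $p(x_y)$ by $p(x)$ at a cost of $o(1)$. If $\alpha(x_y)$ is not near $x$, the truncated squared error is $S^2$. If it is near, then $|f(y)-\alpha(x_y)|_\infty\le\frac12$, with $f$ as in note 12.

By the Poincaré inequality, along a subsequence each $\arctan\partial_if_k$ converges in $W^{1,1}$ to a constant $\arctan g_{ki}$, where $g_{ki}\in[-\infty,\infty]$. Along a further subsequence, it converges uniformly on almost every segment of the cube parallel to axis $i$.

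If some $g_{ki}$ is infinite, the set where $f_k$ is within $\frac12$ of any prescribed value has vanishing length on almost every such segment. The cells of the near codes then have vanishing volume. So $\liminf E(x)\ge p(x)S^2$, which implies Eq. 10.

Otherwise, integrate along axis-parallel paths to obtain $f(y)-f(y')\to g(y-y')$ for almost every pair $y,y'$. Subtract suitable integer vectors from $f$ and from the codes. Along a subsequence, $f$ then converges almost everywhere to an affine map $a$.

Only finitely many integer vectors $z$ satisfy $|a(y)-z|_\infty\le\frac12$ somewhere on the cube. We may assume that each is either never near $x$, or always near $x$ with $T(\beta(z)-x)\to y_z$. Let $P$ consist of the latter. At almost every $y$, the lower limit of the truncated error is at least the function $d(y)$ of note 13. Fatou's lemma gives Eq. 10.

Apply Fatou's lemma to Eqs. 9 and 10, and apply it again as $R\to\infty$, using Eq. 5. This yields

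$$\liminf T^2D\ge\int_{p>0}\min_{\lambda>0}\big(Q'p(x)\lambda^{-2/m}+\kappa\lambda\big)\,dx-\kappa .$$

The minimizing $\lambda(x)$ is proportional to $p(x)^{m/(m+2)}$. Choose $\kappa$ so that $\int\lambda=1$. The right side is then $Q'\|p\|$, which proves Eq. 8. ∎

**15.** Pull the desired density back to the cube by any smooth parametrization, and apply the triangular map of successive conditional distribution functions. See M. Rosenblatt, *Ann. Math. Stat.* **23**, 470 (1952).

**16.** *Proof of Theorem 3.* Write $d\phi$ for the derivative of $\phi$. Put $I=\int_{\mathbb D}\sigma^{n/(n+2)}$ and $g=\det(d\phi^{\mathsf T}d\phi)^{1/2}$. Entropy coordinates satisfy $g=I(\sigma\circ\phi)^{-n/(n+2)}$, so

$$\int_{[0,1]^n}g^{2/n}\,(\sigma\circ\phi)\,g\,du=I^{(n+2)/n}. \tag{11}$$

*The optimum.* We first check that $\liminf N^2D^*(N^n)\ge Q_nI^{(n+2)/n}$. The intrinsic version of this bound is due to P. M. Gruber, *Adv. Math.* **186**, 456 (2004).

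Choose finitely many disjoint compact pieces that fill nearly all of $\mathbb D$, each projecting injectively onto a tangent plane with Jacobian near 1. Add a fixed fine net of $\mathbb D$ to any codebook, so that no codebook vector is nearest to points of two different pieces. Project each piece together with the vectors serving it, and place the images of the pieces disjointly in $\mathbb R^n$. Errors do not increase. The image density $p$ has $\int p^{n/(n+2)}$ as close to $I$ as desired. Equation 2, which is homogeneous in the measure, now gives the bound.

*Straightening the coordinates.* Fix $\delta\in(0,1)$. By note 8(a), choose $K$ so that, for every $u$, the cube $[0,K]^n$ contains $K^n$ points that quantize it with mean squared error at most $(Q_n+\delta)g(u)^{2/n}$ in the norm $|d\phi(u)\,\cdot|$.

Divide the unit cube into cubes $U_j$ of side $1/J$ with centers $u_j$. Let $\chi_j$ be rescaled copies of one smooth cutoff, supported in the interior of $U_j$ and equal to 1 on a concentric cube filling all but a fraction $\delta/K^2$ of it. Let $A_j$ be the first-order Taylor polynomial at $\phi(u_j)$ of a fixed smooth extension of $\phi^{-1}$. Define

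$$h(u)=u+\sum_j\chi_j(u)\big(A_j\phi(u)-u\big).$$

On $U_j$, the difference $A_j\phi(u)-u$ is $O(J^{-2})$ and its derivative is $O(J^{-1})$. Thus $h$ tends to the identity in $C^1$ as $J\to\infty$. For large $J$ it is a diffeomorphism of each $U_j$.

Put $\tilde\phi=\phi\circ h^{-1}$ and $\Phi=\tilde\phi^{-1}$. Then $\Phi=A_j$ on $\phi(\{\chi_j=1\})$. Choose continuous functions $\tilde\chi_j$ with values in $[0,1]$, supported in $h(\{\chi_j=1\})$, and equal to 1 on open sets $U_j'$ of total volume at least $1-3\delta/K^2$.

*The network.* Index the $K^n$ points chosen for $u_j$ by $[K]^n$. Extend them to points $y_{j,z}$, $z\in\mathbb Z^n$, by $y_{j,z+Kk}=y_{j,z}+Kk$. For $w\in Kk+[0,K)^n$, let $\zeta_j(w)\in Kk+[K]^n$ be the index of the nearest point of that block in the norm $|d\phi(u_j)\,\cdot|$, with ties broken periodically.

Choose continuous $\mathbb Z^n$-periodic functions $\psi_j,\omega_j$, with coordinates bounded by $K$, such that

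$$\psi_j(w/K)=\zeta_j(w)-w,\qquad \omega_j(z/K)=y_{j,z}-z. \tag{12}$$

The first identity is required outside a fraction $\delta/K^2$ of each block, and the second for all $z\in\mathbb Z^n$. Define

$$F^\circ(x)=N\Phi(x)+\sum_j\tilde\chi_j(\Phi(x))\,\psi_j(NA_jx/K),$$

$$\beta^\circ(z)=\tilde\phi(z/N)+N^{-1}\sum_j\tilde\chi_j(z/N)\,d\tilde\phi(z/N)\,\omega_j(z/K).$$

The oscillating terms have affine arguments, which is the purpose of the straightening. By note 9(a) and (b), there are networks with $L_2,L_4,V=O(N)$ such that $|F-F^\circ|_\infty\le\frac14$ on $\mathbb D$ and $|\beta-\beta^\circ|\le\delta/N$ on $[0,N]^n$.

*The distortion.* Put $u=\Phi(x)$, $w=Nu$, and $z=\alpha(x)$. We always have $|z-w|_\infty\le K+2$. This proves the assertion about coordinates when $J$ and $N$ are large. It also gives $|x-\beta^\circ(z)|\le C_0K/N$, where $C_0$ depends only on $\phi$.

Suppose that $u\in U_j'$ is farther than $(K+2)\sqrt n/N$ from the complement of $U_j'$, and that the first identity of Eq. 12 holds at $w$. Then $z=\zeta_j(w)$, and Taylor's formula gives

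$$N\big(x-\beta^\circ(z)\big)=d\tilde\phi(u)\,(w-y_{j,z})+O(1/N).$$

For large $N$ the remaining points have probability $O(\delta/K^2)$, so they contribute $O(\delta)$ to $N^2D$. The constants in these two estimates depend only on $\phi$ and $\sigma$.

As $N\to\infty$, the periodic dependence on $w=Nu$ averages out. As $J\to\infty$, $d\tilde\phi(u)-d\phi(u_j)\to0$ uniformly for $u\in U_j$, and the density of $u$ tends uniformly to $(\sigma\circ\phi)g$. For a sufficiently large fixed $J$, Eq. 11 therefore gives

$$\limsup_{N\to\infty}N^2D\le Q_nI^{(n+2)/n}+O(\delta).$$

Taking $\delta$ small and comparing with the lower bound on $D^*(N^n)$ completes the proof. ∎
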